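# Which Weights Admit a de Finetti Theorem?

Claude

*Autonomous unpublished manuscript*

**Surrogate Laws and a Permanent Criterion for Weighted Exchangeability**

## Abstract

Weighted exchangeability underlies conformal prediction under distribution shift, but it does not always yield a de Finetti representation. Barber, Candès, Ramdas and Tibshirani asked which weight sequences $(\lambda_i)$ do, and answered the question for finite sample spaces. We give a necessary and sufficient condition on every standard Borel space. Reweighting the empirical law of the first coordinate by $\lambda_j/\lambda_1$ produces a surrogate $\widehat P_{n,j}$ for the empirical law $P_{n,j}$ of coordinate $j$. If $M=(\lambda_i(x_k))_{i,k\le n}$ and $M^{i\leftarrow j}$ has row $i$ overwritten by row $j$, then

$$
4\operatorname{TV}(P_{n,j},\widehat P_{n,j})^2\le\Delta_{n,j}
=1-\frac{\operatorname{per}M^{1\leftarrow j}\,\operatorname{per}M^{j\leftarrow1}}{(\operatorname{per}M)^2}.
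$$

The representation holds if and only if $\Delta_{n,j}\to0$ for every $j$, along every sequence whose empirical laws are tight. We derive explicit answers for exponential tilts on $\mathbb R^d$ and for all weights with monotone likelihood ratios. Two constructions limit how far the general criterion can be simplified. The representation can be destroyed by factors that tend uniformly to one, and on a countably infinite space the set of weights admitting it is not analytic.

## 1 Introduction

Reweighting the coordinates of an exchangeable sequence can destroy de Finetti's theorem. Let $\mathcal X$ be a standard Borel space and let $\lambda_1,\lambda_2,\ldots:\mathcal X\to(0,\infty)$ be Borel. A law $Q$ for $X_1,X_2,\ldots$ is *$\lambda$-exchangeable* if, for each $n$, dividing the law of $(X_1,\ldots,X_n)$ by $\prod_{i\le n}\lambda_i(x_i)$ leaves a symmetric measure. This is the symmetry used by weighted conformal prediction (Tibshirani et al., 2019).

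The basic examples are independent. Write $P(f)=\int f\,\mathrm dP$, and let $\mathcal M(\lambda)$ contain the measures with $0<P(\lambda_i)<\infty$ for all $i$. Put $P\circ\lambda_i=\lambda_iP/P(\lambda_i)$, and let $P\circ\lambda$ be the product of these laws. We write $\lambda\in\Lambda_{\mathrm{dF}}$ when every $\lambda$-exchangeable law is a mixture of such products.

Barber et al. (2024, Question Q1) ask which sequences belong to $\Lambda_{\mathrm{dF}}$. Their Theorem 6 gives the sufficient condition

$$
\sum_i\frac{\inf_x\lambda_i(x)/\lambda_*(x)}{\sup_x\lambda_i(x)/\lambda_*(x)}=\infty
\quad\text{for some positive Borel }\lambda_*. \tag{1}
$$

Their Theorems 4 and 5 give the necessary condition

$$
\sum_i\min\{(P\circ\lambda_i)(A),(P\circ\lambda_i)(A^c)\}=\infty
\quad\text{whenever }P\in\mathcal M(\lambda),\ P(A),P(A^c)>0. \tag{2}
$$

They prove that (2) is also sufficient on finite spaces, and they leave infinite spaces open. The gap contains familiar weights. For $\lambda_i(x)=e^{\langle\theta_i,x\rangle}$ on $\mathbb R^d$, condition (1) holds only when one value of $\theta_i$ recurs infinitely often.

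We start from the device that Mittal and Gupta (2026) use for estimated conformal weights. A weight that is not the true likelihood ratio is still the exact ratio of a normalized surrogate law, and its cost is the total variation between surrogate and target. In our setting, $\lambda_j/\lambda_1$ would be proportional to the likelihood ratio of $X_j$ to $X_1$ if the coordinates were independent. We therefore ask when its surrogate is exact.

We show that this question about single coordinates decides the entire representation. The Alexandrov–Fenchel inequality for permanents bounds the surrogate mismatch by a scalar defect, and vanishing defects force joint independence. Result 7 states the resulting criterion. Sections 5 and 6 apply it and explain its form.

## 2 Permutation weights define a surrogate law

Fix a Polish topology that generates the Borel sets of $\mathcal X$ and makes every $\lambda_i$ continuous. Such a topology always exists (Kechris, 1995, Theorem 13.11), and any choice will do.

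For $x\in\mathcal X^{\mathbb N}$, the *urn law* $K_n^x$ rearranges the first $n$ entries as $(x_{\sigma(1)},\ldots,x_{\sigma(n)})$, choosing $\sigma$ with probability proportional to $\prod_{i\le n}\lambda_i(x_{\sigma(i)})$. Its $j$th marginal $P_{n,j}$ is the weighted empirical law of Barber et al. We call $x$ *tight* if $\{P_{n,j}:n\ge j\}$ is tight for each $j$. On a compact space every sequence is tight.

Let $\mathcal E_n$ contain the events invariant under permutations of the first $n$ coordinates, and put $\mathcal E=\bigcap_n\mathcal E_n$. A $\lambda$-exchangeable law is *ergodic* if it is trivial on $\mathcal E$. It is then also trivial on tail events.

**Lemma 1 (Ergodic reduction).** *Every $\lambda$-exchangeable law is a mixture of ergodic ones. If $Q$ is ergodic and $g$ is integrable, then $K_n^x(g)\to\mathbb E_Qg$ for $Q$-almost every $x$. In particular, the finite-dimensional marginals of $K_n^x$ almost surely converge weakly to those of $Q$.*

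*Proof.* Weighted exchangeability is equivalent to $\mathbb E[g\mid\mathcal E_n]=K_n^X(g)$ for all $n$ and $g$, and also to invariance under all the kernels $K_n$. Reverse martingale convergence gives $K_n^X(g)\to\mathbb E[g\mid\mathcal E]$. This proves the second claim. A countable convergence-determining family of functions gives the third.

For the first claim, let $Q^\omega$ be a regular conditional law given $\mathcal E$, and let $g$ range over the indicators of a countable generating algebra. Since $\mathbb E[g\mid\mathcal E]=\mathbb E[K_n^X(g)\mid\mathcal E]$, almost every $Q^\omega$ is invariant under all $K_n$. The $\mathcal E$-measurable function $\lim_nK_n^X(g)$ is almost surely constant under almost every $Q^\omega$. Under that law it is also the conditional expectation of $g$ given $\mathcal E$. Thus $\mathcal E$ is independent of a generating algebra, and is trivial. ∎

For a law with marginals $Q_1,Q_2,\ldots$ and $j\ge2$, define

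$$
Z_j=\mathbb E\frac{\lambda_j(X_1)}{\lambda_1(X_1)},\qquad
Z_j'=\mathbb E\frac{\lambda_1(X_j)}{\lambda_j(X_j)},\qquad
\frac{\mathrm d\widehat Q_j}{\mathrm dQ_1}=\frac{\lambda_j}{Z_j\lambda_1},\qquad
\Delta_j=1-Z_jZ_j', \tag{3}
$$

provided the expectations are finite. We call $\widehat Q_j$ the *surrogate* and $\Delta_j$ the *defect*. If $Q_j=\widehat Q_j$, then $Z_j'=1/Z_j$ and $\Delta_j=0$.

For the urn law we denote the surrogate by $\widehat P_{n,j}$. Expanding the two expectations gives its defect,

$$
\Delta_{n,j}(x)=1-\frac{\operatorname{per}M^{1\leftarrow j}\,\operatorname{per}M^{j\leftarrow1}}{(\operatorname{per}M)^2},
\qquad M=(\lambda_i(x_k))_{i,k\le n}, \tag{4}
$$

where $M^{i\leftarrow j}$ is $M$ with row $i$ overwritten by row $j$.

## 3 Bounding the surrogate mismatch

Put $S_m=\lambda_1+\cdots+\lambda_m$ and $[m]=\{1,\ldots,m\}$. Let $\mathcal V$ be the space of Borel functions with $|f|\le CS_m$ for some $C$ and $m$, and let $\mathcal V_+$ be its nonnegative cone. For a finite index set $I$, define

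$$
T_I(f_i:i\in I)=\mathbb E\prod_{i\in I}\frac{f_i(X_i)}{\lambda_i(X_i)}.
$$

Weighted exchangeability makes $T_I$ symmetric in its arguments. For $k\notin I$ we also have $T_{I\cup\{k\}}(\ldots,\lambda_k)=T_I(\ldots)$.

We call a $\lambda$-exchangeable law *hyperbolic* if

$$
T_I(u,u,c)\,T_I(v,v,c)\le T_I(u,v,c)^2 \tag{5}
$$

whenever $|I|\ge2$, the functions $u,v$ are nonnegative and Borel, and $c$ is a list of $|I|-2$ such functions. We use $0\cdot\infty=0$.

The Alexandrov–Fenchel inequality for permanents states that

$$
\operatorname{per}(u,u,c)\operatorname{per}(v,v,c)\le\operatorname{per}(u,v,c)^2
$$

for nonnegative rows $u,v$ and any fixed nonnegative remaining rows $c$ (Alexandrov, 1938; Egorychev, 1981). Under an urn law, $T_I$ is a permanent with the rows in $I$ replaced, divided by $\operatorname{per}M$. Urn laws therefore satisfy (5) for $I\subset[n]$.

**Lemma 2 (Limits of urns).** *Suppose the finite-dimensional marginals of $K_n^x$ converge weakly to those of $Q$ along a subsequence. Then $Q$ is $\lambda$-exchangeable and hyperbolic. Under any hyperbolic law, every $T_I$ is finite on $\mathcal V$.*

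*Proof.* Fix $I$ and put $\ell=\min_{i\in I}\lambda_i$. Multiply the law of $(X_i)_{i\in I}$ by the bounded continuous function $\prod_{i\in I}(\ell/\lambda_i)(x_i)$. The resulting finite measure $\nu$ is a weak limit of symmetric measures, so it is symmetric. This proves $\lambda$-exchangeability.

Inequality (5) passes to the limit when each argument is $\ell$ times a bounded nonnegative continuous function. Bounded almost-everywhere approximation under the marginal of $\nu$ extends it to bounded Borel multiples of $\ell$. Monotone convergence gives the general case.

For finiteness, let $t(\alpha)>0$ be the value of $T_{[m]}$ on the list containing $\alpha_i$ copies of $\lambda_i$, where $\alpha_1+\cdots+\alpha_m=m$. When $i\ne j$ and $\alpha_i,\alpha_j\ge1$, inequality (5) gives

$$
t(\alpha+e_i-e_j)\,t(\alpha-e_i+e_j)\le t(\alpha)^2.
$$

Finiteness thus passes from $\alpha$ to $\alpha+e_i-e_j$. Every multi-index can be reached in this way from $(1,\ldots,1)$, where $t=1$. Hence $T_{[m]}(S_m,\ldots,S_m)<\infty$ for all $m$, which proves the claim. ∎

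In particular, ergodic laws are hyperbolic and their surrogates exist.

**Lemma 3 (One positive direction).** *Let $B$ be a symmetric bilinear form on $\mathcal V$ with $B(u,v)\ge0$ and $B(u,u)B(v,v)\le B(u,v)^2$ on $\mathcal V_+$. If $b\in\mathcal V_+$ and $B(b,b)>0$, then*

$$
C(f,g)=\frac{B(f,b)B(g,b)}{B(b,b)}-B(f,g)
$$

*is positive semidefinite. Consequently, $B(f,b)=0$ implies $B(f,f)\le0$, with equality only if $B(f,\cdot)=0$. For $u,v\in\mathcal V_+$,*

$$
B(b,b)B(u,v)\le2B(u,b)B(v,b). \tag{6}
$$

*Proof.* Put $b_\varepsilon=b+\varepsilon|f|$. The discriminant $B(f,b_\varepsilon)^2-B(f,f)B(b_\varepsilon,b_\varepsilon)$ is unchanged when $f$ is replaced by the nonnegative function $f+b_\varepsilon/\varepsilon$. It is therefore nonnegative, and letting $\varepsilon\to0$ gives $C(f,f)\ge0$. By Cauchy–Schwarz, $C(f,f)=0$ implies $C(f,\cdot)=0$. Cauchy–Schwarz also gives

$$
-C(u,v)\le\sqrt{C(u,u)C(v,v)}\le\frac{B(u,b)B(v,b)}{B(b,b)},
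$$

which is (6). ∎

**Proposition 4 (The defect controls the surrogate).** *For a hyperbolic law, or an urn law with $n\ge j$, we have $\Delta_j\ge0$ and*

$$
Q_j\le2\widehat Q_j,\qquad
\operatorname{TV}(Q_j,\widehat Q_j)\le\tfrac12\sqrt{\Delta_j}. \tag{7}
$$

*If $\Delta_j=0$, then $T_{\{1,j\}}(\lambda_j-Z_j\lambda_1,\cdot)=0$.*

*Proof.* Apply Lemma 3 to $B=T_{\{1,j\}}$ and $b=\lambda_j$. We have $B(b,b)=Z_j$, $B(\lambda_1,\lambda_1)=Z_j'$ and $B(\lambda_1,b)=1$. For bounded $g$,

$$
Q_j(g)=B(\lambda_1,bg),\qquad \widehat Q_j(g)=B(bg,b)/Z_j.
$$

Inequality (6) with $u=\lambda_1$ and $v=bg$, for $g\ge0$, gives the first bound.

Next, $C(\lambda_1,\lambda_1)=\Delta_j/Z_j$, so $\Delta_j\ge0$. Suppose $\widehat Q_j(g)=0$. Then $C(\lambda_1,bg)=-Q_j(g)$, and the inequality $-2g(x)g(y)\le g(x)^2+g(y)^2$ gives

$$
C(bg,bg)=-B(bg,bg)\le B(bg^2,b)=Z_j\widehat Q_j(g^2).
$$

The normalizer cancels in Cauchy–Schwarz, leaving $Q_j(g)^2\le\Delta_j\widehat Q_j(g^2)$. Taking $g=\mathbf 1_A-\widehat Q_j(A)$ proves the second bound. Finally, $\Delta_j=0$ implies $C(\lambda_1,\cdot)=0$, which is the last assertion. ∎

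Neither bound depends on the range of the weights.

## 4 Characterizing the representation

Under a hyperbolic law, a linear relation on two coordinates extends to all of them.

**Lemma 5 (Propagation).** *Let $Q$ be hyperbolic, $f\in\mathcal V$ and $|I|\ge2$. If $T_I(f,\cdot,\ldots,\cdot)=0$, then $T_J(f,\cdot,\ldots,\cdot)=0$ for every finite $J\supset I$.*

*Proof.* It suffices to treat $J=I\cup\{k\}$. Fix strictly positive $c_1,\ldots,c_{|I|-1}\in\mathcal V$ and put $B=T_J(\cdot,\cdot,c_1,\ldots,c_{|I|-1})$. Then $B(\lambda_k,\lambda_k)>0$ and $B(f,\lambda_k)=0$, so Lemma 3 gives $B(f,f)\le0$.

The linear functional $c_1\mapsto T_J(f,f,c_1,c_2,\ldots)$ is therefore nonpositive on strictly positive functions. Adding $\varepsilon\lambda_1$ and letting $\varepsilon\to0$ shows that it is nonpositive on $\mathcal V_+$. It vanishes at $\lambda_k$ by hypothesis, so it vanishes whenever $0\le c_1\le t\lambda_k$. Dominated convergence, applied to $\min(c_1,t\lambda_k)$, shows that it vanishes on all of $\mathcal V_+$.

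Thus $B(f,f)=0$, and Lemma 3 gives $B(f,\cdot)=0$. Strictly positive functions span $\mathcal V$, which completes the proof. ∎

**Proposition 6 (Exact surrogates force independence).** *For a hyperbolic law $Q$ on $\mathcal X^{\mathbb N}$, the following are equivalent:*

- (a) *$Q=P\circ\lambda$ for some $P\in\mathcal M(\lambda)$;*
- (b) *$Q$ is a mixture of such products;*
- (c) *$\Delta_j=0$ for all $j\ge2$;*
- (d) *$X_1$ and $X_2$ are independent.*

*Proof.* Condition (a) implies (b) and (c) directly.

Let $B=T_{[2]}$ and $f=\lambda_1g$, where $g$ is bounded and $Q_1(g)=0$. Then $B(f,\lambda_2)=0$. If $B(f,f)\ge0$, Lemma 3 gives $\mathbb E[g(X_1)h(X_2)]=B(f,\lambda_2h)=0$ for every bounded $h$. To obtain (d), it is therefore enough to prove $B(f,f)\ge0$.

Under (b), with mixing measure $\mu$,

$$
B(f,f)=\int\frac{P(f)^2}{P(\lambda_1)P(\lambda_2)}\,\mu(\mathrm dP)\ge0.
$$

Under (c), Proposition 4 and Lemma 5 allow us to replace $\lambda_j$ by $Z_j\lambda_1$ in any argument of $T_{[n]}$, for $2\le j\le n$. Hence

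$$
R(g_1\otimes\cdots\otimes g_n)=Z_2\cdots Z_n\,T_{[n]}(\lambda_1g_1,\ldots,\lambda_1g_n)
$$

defines a symmetric probability law on $\mathcal X^n$. Its marginals equal $Q_1$, and $R(g\otimes g\otimes1\otimes\cdots\otimes1)=Z_2B(f,f)$. Therefore

$$
0\le\int\Big(\sum_{i\le n}g(x_i)\Big)^2\mathrm dR=nQ_1(g^2)+n(n-1)Z_2B(f,f).
$$

Letting $n\to\infty$ gives $B(f,f)\ge0$.

Finally, assume (d) and put $P=Q_1/\lambda_1$, which lies in $\mathcal M(\lambda)$ by Lemma 2. For $u\in\mathcal V$, independence gives $B(u-P(u)\lambda_1,\cdot)=0$. Applying Lemma 5 to each argument yields

$$
T_{[n]}(u_1,\ldots,u_n)=T_{[n]}(\lambda_1,\ldots,\lambda_1)\prod_{i\le n}P(u_i).
$$

Taking $u_i=\lambda_i\mathbf 1_{A_i}$ and normalizing proves (a). ∎

**Result 7 (Weighted de Finetti criterion).** *For positive Borel weights on a standard Borel space, the following are equivalent:*

- (i) *$\lambda\in\Lambda_{\mathrm{dF}}$;*
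- (ii) *$\Delta_{n,j}(x)\to0$ as $n\to\infty$, for every tight $x$ and every $j\ge2$;*
- (iii) *$\operatorname{TV}(P_{n,j},\widehat P_{n,j})\to0$ as $n\to\infty$, for every tight $x$ and every $j\ge2$;*
- (iv) *$X_1$ and $X_2$ are independent under every ergodic $\lambda$-exchangeable law.*

*Proof.* Assume (i) and let $x$ be tight. By Prokhorov's theorem and a diagonal argument, every subsequence of the urn laws has a further subsequence whose finite-dimensional marginals converge to those of some $Q$. This law is hyperbolic by Lemma 2 and a mixture of products by (i). Proposition 6 gives $Z_jZ_j'=1$ under $Q$. Both integrands in (3) are nonnegative and continuous, so both expectations are lower semicontinuous under weak convergence. Thus $\limsup\Delta_{n,j}(x)\le0$ along the further subsequence. Defects are nonnegative, so (ii) follows.

Proposition 4 shows that (ii) implies (iii).

Assume (iii) and let $Q$ be ergodic. By Lemma 1, almost every $x$ is tight and satisfies $P_{n,j}\to Q_j$ weakly. The ratio $\lambda_j/\lambda_1$ is $Q_1$-integrable by Lemma 2. Applying Lemma 1 to this ratio, and to its products with a countable convergence-determining family, gives $\widehat P_{n,j}\to\widehat Q_j$ weakly almost surely. Hence $Q_j=\widehat Q_j$ and $\Delta_j=0$ for all $j$. Proposition 6 gives (iv).

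Under (iv), Proposition 6 identifies each ergodic $Q$ with $(Q_1/\lambda_1)\circ\lambda$. The map $Q\mapsto Q_1/\lambda_1$ is measurable, so Lemma 1 gives (i). ∎

Condition (ii) involves only the weights and deterministic sequences. For example, take the binary weights $\lambda_i(0)=1$, $\lambda_i(1)=2^{-i}$ of Barber et al., and let $x=(1,0,0,\ldots)$. Then $\Delta_{n,2}(x)\to1-\frac34\cdot\frac54=\frac1{16}$, so the representation fails.

## 5 Checking the criterion

We verify condition (iv) by exchanging the first coordinate with distant ones.

**Lemma 8 (Repeated exchange).** *Let $Q$ be ergodic, let $\phi,\psi$ be bounded, and let $I_1,I_2,\ldots$ be disjoint finite subsets of $\{3,4,\ldots\}$. Suppose $\xi_r,\zeta_r\in[0,1]$ are functions of the coordinates in $I_r$, and*

$$
\mathbb E[\phi(X_1)\xi_rH]=\mathbb E[\psi(X_1)\zeta_rH] \tag{8}
$$

*for every bounded $H$ depending on finitely many coordinates outside $I_r\cup\{1\}$. If $\sum_r(\xi_r+\zeta_r)=\infty$ with positive probability, then for every bounded $g$,*

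$$
\mathbb E[\phi(X_1)g(X_2)]\,\mathbb E\psi(X_1)=\mathbb E[\psi(X_1)g(X_2)]\,\mathbb E\phi(X_1).
$$

*Proof.* Divergence is a tail event, so it has probability one. With sums over $N\le r\le N'$, put

$$
\Sigma=\sum_r(\xi_r+\zeta_r),\quad W_r=2+\Sigma-\xi_r-\zeta_r,\quad
U=\sum_r\frac{\xi_r}{W_r},\quad V=\sum_r\frac{\zeta_r}{W_r}.
$$

Then $\Sigma/(\Sigma+2)\le U+V\le1$. Choose $N'=N'(N)$ so that $\mathbb E(U+V)\to1$ as $N\to\infty$, and pass to a subsequence on which $\mathbb EU\to\alpha$.

The variable $W_r$ does not depend on block $r$. Summing (8) with $H=g(X_2)/W_r$ gives

$$
\mathbb E[\phi(X_1)g(X_2)U]=\mathbb E[\psi(X_1)g(X_2)V].
$$

The bounded variables $U,V$ depend on coordinates whose smallest index tends to infinity. By tail triviality and reverse martingale convergence, their covariances with any fixed bounded variable tend to zero. Thus

$$
\alpha\,\mathbb E[\phi(X_1)g(X_2)]=(1-\alpha)\,\mathbb E[\psi(X_1)g(X_2)]
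$$

for all bounded $g$. The two functionals of $g$ are linearly dependent, which proves the claim. ∎

Put $b_{i,m}=\sup_x\lambda_i(x)/S_m(x)$, with $1/\infty=0$. We call a nonempty Borel set $G$ *linked* if

$$
\sum_i\frac{\inf_G\lambda_i/\lambda_1}{b_{i,m}}=\infty\quad\text{for some }m. \tag{9}
$$

**Proposition 9 (Series test).** *If $G$ is linked and $Q$ is ergodic with $Q_1(G)>0$, then $X_1$ and $X_2$ are independent given $X_1\in G$. If $\mathcal X$ is the union of an increasing sequence of linked sets, then $\lambda\in\Lambda_{\mathrm{dF}}$.*

*Proof.* Put $a_i=\inf_G\lambda_i/\lambda_1$ and $v=\lambda_1\mathbf 1_G$. For Borel $A\subset G$ and $i\ge3$, take

$$
\phi=\mathbf 1_A,\quad\psi=\mathbf 1_G,\quad
\xi_i=a_i\frac{v(X_i)}{\lambda_i(X_i)},\quad\zeta_i=\xi_i\mathbf 1_A(X_i).
$$

Exchanging coordinates $1$ and $i$ gives (8). It remains to show that $\sum_i\xi_i$ diverges with positive probability.

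The variable $D=S_m(X_1)/\lambda_1(X_1)$ is integrable by Lemma 2. Let $\mathbb E'$ denote expectation under the equivalent law $DQ/\mathbb ED$. When $b_{i,m}<\infty$,

$$
a_iQ_1(G)=a_iT_{\{1,i\}}(v,\lambda_i)\le a_ib_{i,m}T_{\{1,i\}}(S_m,v)=b_{i,m}\mathbb E[D\xi_i].
$$

Hence $\sum_i\mathbb E'\xi_i=\infty$. For $i\ne j$, apply (6) to $B=T_{\{1,i,j\}}(S_m,\cdot,\cdot)$, with $b=v$ and with $\lambda_i,\lambda_j$ as the other two functions. This gives

$$
\mathbb E'[\xi_i\xi_j]\le2\,\mathbb E'\xi_i\,\mathbb E'\xi_j,
$$

which also holds trivially if $B(v,v)=0$. A partial sum with mean $t$ thus has second moment at most $t+2t^2$. By the Paley–Zygmund inequality, it exceeds $t/2$ with probability at least $1/8-o(1)$. The series therefore diverges with positive probability, and Lemma 8 gives the first claim.

Letting $G$ increase to $\mathcal X$ verifies Result 7(iv). ∎

This test contains (1). Under (1), some $\lambda_m$ is within constant factors of $\lambda_*$, and the nonempty sets among $\{\lambda_*\ge\lambda_1/r\}$ are linked.

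## 6 Results for specific weights

### 6.1 A convex hull decides exponential tilts

**Proposition 10 (Exponential tilts).** *Let $\lambda_i(x)=e^{\langle\theta_i,x\rangle}$ on $\mathbb R^d$. Then $\lambda\in\Lambda_{\mathrm{dF}}$ if and only if, for some $m$, infinitely many indices $i$ satisfy $\theta_i\in\operatorname{conv}\{\theta_1,\ldots,\theta_m\}$.*

*Proof.* For $\theta_i$ in this hull, $\lambda_i\le S_m$, and $\lambda_i/\lambda_1$ has a positive lower bound on each ball that is uniform in $i$. If there are infinitely many such indices, every ball is linked and Proposition 9 applies.

Otherwise there are integers $m(i)\to\infty$ with $\theta_i\notin\operatorname{conv}\{\theta_1,\ldots,\theta_{m(i)}\}$ for all $i\ge i_0$. Scaling a separating vector gives $z_i\ne0$ with $\lambda_i(z_i)\ge4^iS_{m(i)}(z_i)$. Set

$$
P=\delta_0+\sum_{i\ge i_0}\frac{2^{-i}}{S_{m(i)}(z_i)}\,\delta_{z_i}.
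$$

Each $P(\lambda_j)$ is finite because $m(i)\ge j$ eventually. For $i\ge i_0$ we have $P(\lambda_i)\ge2^i$, so $(P\circ\lambda_i)(\{0\})\le2^{-i}$. This violates (2). ∎

On the line, the representation fails for $\theta_i=1-1/i$. Inserting the single additional parameter $1$ restores it.

### 6.2 Monotone likelihood ratios reduce to a series

**Proposition 11 (Monotone ratios).** *Let $\mathcal X\subset\mathbb R$ be Borel with at least two points, and suppose every $\lambda_i/\lambda_j$ is monotone. Then $\lambda\in\Lambda_{\mathrm{dF}}$ if and only if, for all $x<y$ in $\mathcal X$, there is an $m$ with*

$$
\sum_i\frac{\min\{\lambda_i(x),\lambda_i(y)\}}{b_{i,m}}=\infty. \tag{10}
$$

*Proof.* Dividing every weight by $\lambda_1$ changes neither statement, so assume $\lambda_1=1$. Each weight is then monotone, and (10) says that $[x,y]\cap\mathcal X$ is linked. Proposition 9 gives sufficiency.

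Suppose the series converges for some $x<y$ and every $m$. Let $I_+$ index the nondecreasing weights and $I_-$ the others. Among the functions $\lambda_j/\lambda_j(y)$ with $j\le m$, choose $\mu_m$ so that $\mu_m/\lambda_j$ is nondecreasing for all $j\le m$. Below, $C_m$ denotes a constant independent of $i$.

If $i\in I_+$ and $\lambda_i/\mu_m$ is nonincreasing, then $\lambda_i\le\lambda_i(x)$ to the left of $x$, and $\lambda_i\le\lambda_i(x)\mu_m/\mu_m(x)$ to its right. Hence $b_{i,m}\le C_m\lambda_i(x)$, and convergence permits only finitely many such $i$. For every other $i\in I_+$, the ratio $\mu_m/\lambda_i$ is nonincreasing, with infimum at most $C_m/b_{i,m}$.

We can therefore choose $n_1<n_2<\cdots$, with $n_m$ beyond the exceptional indices for $m$, such that

$$
\sum_{i\in I_+,\ i\ge n_m}\lambda_i(x)\inf_z\frac{\mu_m(z)}{\lambda_i(z)}<4^{-m}.
$$

Finitely many nonincreasing functions approach their infima simultaneously. Thus some $z_m\ge y$ in $\mathcal X$ satisfies

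$$
\sum_{i\in I_+,\ n_m\le i<n_{m+1}}\lambda_i(x)\frac{\mu_m(z_m)}{\lambda_i(z_m)}<4^{-m}.
$$

Put $P_+=\sum_m2^{-m}\delta_{z_m}/\mu_m(z_m)$. For $m\ge j$ we have $\lambda_j(z_m)/\mu_m(z_m)\le\lambda_j(y)$, so $P_+\in\mathcal M(\lambda)$. The last display gives $\sum_{i\in I_+}\lambda_i(x)/P_+(\lambda_i)<\infty$.

The reflected construction gives $P_-\in\mathcal M(\lambda)$, supported on $A=\mathcal X\cap(-\infty,x]$, with $\sum_{i\in I_-}\lambda_i(y)/P_-(\lambda_i)<\infty$. For $P=P_++P_-$,

$$
(P\circ\lambda_i)(A)\le\frac{\lambda_i(x)P_-(1)}{P_+(\lambda_i)}\quad(i\in I_+),\qquad
(P\circ\lambda_i)(A^c)\le\frac{\lambda_i(y)P_+(1)}{P_-(\lambda_i)}\quad(i\in I_-).
$$

Both bounds are summable, which violates (2). ∎

On two points, (10) is the criterion of Lauritzen (1988). For the weights $\lambda_i(x)=t_i^x$ on $\{0,1,2,\ldots\}$ with $t_i\to0$, it says that $\sum_it_i^k=\infty$ for every $k$.

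### 6.3 Coarser tests cannot decide the general case

Conditions (1), (2) and (9) are unaffected when each weight is multiplied by a function with values in $[1,2]$. No condition with this invariance characterizes $\Lambda_{\mathrm{dF}}$.

**Proposition 12 (Instability).** *On $\mathcal X=\{0,1,2,\ldots\}$ there are $\lambda\in\Lambda_{\mathrm{dF}}$ and $\lambda'\notin\Lambda_{\mathrm{dF}}$ with $1\le\lambda_i'/\lambda_i\le2$ and $\sup_x\lambda_i'(x)/\lambda_i(x)\to1$.*

The universal quantifier over sequences in Result 7 also has a precise justification.

**Proposition 13 (No analytic criterion).** *On the same space, $\Lambda_{\mathrm{dF}}$ is a complete coanalytic subset of $(0,\infty)^{\mathbb N\times\mathcal X}$. In particular, it is not analytic.*

Thus no Borel condition on the weights is equivalent to the representation. This remains true if the condition may assert the existence of an auxiliary function, as (1) does. Appendices A and B prove the two propositions.

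## 7 Relation to prior work

**Weighted de Finetti theorems.** Lauritzen (1988) settled two-point spaces. Barber et al. (2024) settled finite spaces and proved (1) and (2). Tang (2023, revised 2026) obtained finite-sample approximations and recovered their sufficiency theorem from them. Condition (2) goes back to the study of exchangeable events by Aldous and Pitman (1979). The variables $\xi_i$ in Proposition 9 are localized versions of the acceptance probabilities in the rejection-sampling proof of Barber et al.

**Surrogate laws.** Mittal and Gupta (2026) treat an estimated weight as exact for a normalized surrogate, and bound the total-variation mismatch through classifier regret. An earlier coverage bound for estimated weights is due to Lei and Candès (2021). We apply the surrogate construction between coordinates of one sequence, with the defect (4) in the place of regret.

**Extremal laws.** Lemma 1 is the standard ergodic method (Vershik, 1974; Dynkin, 1978). On its own, that method would require every finite-dimensional marginal of an urn limit to factorize. Proposition 6 reduces this requirement to one pair of coordinates, or to the scalar identities $Z_jZ_j'=1$.

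**Alexandrov–Fenchel inequalities.** Lemma 3 is standard linear algebra for forms with one positive direction. The factor two in (6) also appears in correlation bounds for matroids and Lorentzian polynomials (Brändén and Huh, 2020; Huh, Schröter and Wang, 2022). Lemma 5 adapts the kernel argument from inductive proofs of Alexandrov's inequality.

## 8 Discussion

Mixing and sampling from an urn create dependence of opposite signs. On centered functions, the form $T_{[2]}$ is nonnegative for a mixture of products and nonpositive for an urn limit. A law of both kinds has two independent coordinates, and propagation makes all of its coordinates independent.

The criterion also has a conformal interpretation. The masses of $P_{n,j}$ are the weighted conformal weights when observation $j$ is the test point. The representation holds exactly when, along every tight sequence, these weights can be recovered asymptotically from those of observation $1$ by multiplying by $\lambda_j/\lambda_1$ and normalizing.

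## 9 Limitations

Result 7 concerns infinite sequences and strictly positive weights, and it gives no convergence rate. Its general condition involves limits of permanents and can be hard to check. We obtain closed-form equivalents only for the families in Propositions 10 and 11. We do not treat the companion questions of Barber et al. on zero–one laws and laws of large numbers. The proofs have not been machine-checked.

## References

Aldous, D. and Pitman, J. (1979). On the zero-one law for exchangeable events. *Annals of Probability* 7, 704–723.

Alexandrov, A. D. (1938). On the theory of mixed volumes of convex bodies IV. *Matematicheskii Sbornik* 3, 227–251.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2024). De Finetti's theorem and related results for infinite weighted exchangeable sequences. *Bernoulli* 30, 3004–3028. Numbering follows arXiv:2304.03927.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Annals of Mathematics* 192, 821–891.

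Dynkin, E. B. (1978). Sufficient statistics and extreme points. *Annals of Probability* 6, 705–730.

Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42, 299–305.

Huh, J., Schröter, B. and Wang, B. (2022). Correlation bounds for fields and matroids. *Journal of the European Mathematical Society* 24, 1335–1351.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lauritzen, S. L. (1988). *Extremal Families and Systems of Sufficient Statistics*. Springer.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *Journal of the Royal Statistical Society, Series B* 83, 911–938.

Mittal, A. and Gupta, D. (2026). Calibrated for which policy? Conformal uncertainty for fixed world models under intervention. arXiv preprint, October 2026.

Tang, W. (2023, revised 2026). Finite and infinite weighted exchangeable sequences. arXiv:2306.11584.

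Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems* 32.

Vershik, A. M. (1974). Description of invariant measures for the actions of some infinite-dimensional groups. *Soviet Mathematics Doklady* 15, 1396–1400.

## A Instability under vanishing perturbations

We prove Proposition 12. The construction uses blocks of coordinates that exchange one value for another along a long path. A small change in each weight accumulates along the path.

### A.1 One block

Fix $L\ge2$, $q\in(0,1)$, $h\in[1,2]$ and a *path* of distinct points $z_0,\ldots,z_L$. A *block* consists of $L+1$ weights indexed by $l=0,\ldots,L$. Weight $l$ equals $h$ at $z_l$ and $q^{|k-l|}$ at $z_k$ for $k\ne l$.

The *content* $N$ of a block is the count vector of the values taken by its coordinates. Let $\Phi_h(N)$ be the sum of the products of weights over all ordered tuples with content $N$. It is zero if $N$ has a negative entry. The *flat* content $N^0$ contains each path point once. Write $N^\pm=N\pm(e_{z_0}-e_{z_L})$.

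For $N$ supported on the path and $0\le k<L$, put $F_k=\sum_{l\le k}(N(z_l)-1)$. Any assignment of coordinates to values crosses the gap $(k,k+1)$ at least $|F_k|$ times, and the sorted assignment attains all these bounds. Hence $\Phi_h(N)$ has exact order $q^{\sum_k|F_k|}$ as $q\to0$.

A leading assignment for $(N^0)^-$ crosses each gap exactly once, to the right. It is specified by a chain $0=l_0<\cdots<l_p=L$. Coordinate $l_t$ takes $z_{l_{t+1}}$ for $t<p$, and every other coordinate takes its own point. Summing over chains gives $h(1+h)^{L-1}q^L$. Since $\Phi_h(N^0)\to h^{L+1}$, reflection gives

$$
\frac{\Phi_h((N^0)^\pm)}{\Phi_h(N^0)}\sim\frac1h\Big(1+\frac1h\Big)^{L-1}q^L. \tag{11}
$$

Now let $N\ne N^0$ contain both endpoints. The two shifts change every $F_k$ by $\pm1$. Their changes in exponent sum to $2\#\{k:F_k=0\}\le2(L-1)$, so one shift raises the exponent by at most $L-1$. Put $a=2^{L-2}q^L$. Together with (11), this shows that for all sufficiently small $q$,

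$$
\max\{\Phi_1(N^+),\Phi_1(N^-)\}\ge a\,\Phi_1(N) \tag{12}
$$

for every content on the path that contains both endpoints.

### A.2 The two weight sequences

Begin with the points $0,1$ and set $\kappa(0)=\kappa(1)=1$. At stage $s\ge1$, select distinct $y_s,y_s'\in\{0,\ldots,s\}$, arranging that every pair is selected infinitely often. Given $L_s$ and $q_s$, put

$$
a_s=2^{L_s-2}q_s^{L_s},\qquad R_s=\lceil1/a_s\rceil,\qquad h_s=1+L_s^{-1/2}.
$$

Create $R_s$ blocks with endpoints $y_s,y_s'$. Each receives its own $L_s-1$ new interior points, numbered consecutively. Set $\kappa=R_s$ at these points. Every point $x\ge2$ is then interior to exactly one block.

Let $\lambda_1=\lambda_1'=1/\kappa$. The blocks, listed in order, supply the remaining weights. We use $h=1$ for $\lambda$ and $h=h_s$ for $\lambda'$. Off its path, each weight of stage $s$ equals $\eta_s2^{-x}/\kappa(x)$ in both sequences.

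Call a nonflat content *inner* if it differs from $N^0$ at an interior point of its block, and *outer* otherwise. Define

$$
\omega(N)=\frac{\Phi_{h_s}(N)}{\Phi_{h_s}(N^0)}\prod_x\kappa(x),
$$

where the product runs over the points $x$ that are not interior to the block and satisfy $N(x)\ne N^0(x)$. We choose the parameters so that (12) holds and

$$
q_s\le2^{-s},\qquad a_s\le\frac{2^{-s}}{L_s},\qquad\eta_s\le\frac{q_s^{L_s+1}}{L_s+1},
$$

$$
\sum_{N\text{ inner}}\omega(N)<\frac{2^{-s}}{L_s},\qquad
\sum_{N\text{ outer}}\omega(N)<\frac{2^{-s}}{R_s}. \tag{13}
$$

To see that this is possible, first consider contents on the path. The number $\gamma_s=((1+1/h_s)/2)^{L_s-1}$ tends to zero as $L_s$ grows. Choose $L_s\ge s+1$ with $10\gamma_s\kappa(y_s)\kappa(y_s')<2^{-s}$. The only outer contents on the path are $(N^0)^\pm$. By (11), for small $q_s$ their two ratios sum to at most $5\gamma_sa_s\le10\gamma_s/R_s$. The inner sum is $O(q_s)$. A small $q_s$ therefore meets every requirement on the path.

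These choices determine $\kappa$ on all of $\mathcal X$. Contents with a point off the path contribute at most

$$
\kappa(y_s)\kappa(y_s')\big\{(2L_s+2+2\eta_s)^{L_s+1}-(2L_s+2)^{L_s+1}\big\}.
$$

We choose $\eta_s>0$ last, small enough to satisfy its bound and preserve (13). Since $L_s\to\infty$, the ratios $\lambda_i'/\lambda_i$ have the stated properties.

### A.3 The first sequence admits the representation

Let $Q$ be ergodic for $\lambda$ and put $P=\kappa Q_1$, so that $\widehat Q_i=P\circ\lambda_i$. Fix distinct $y,y'$ with positive $Q_1$-mass. Consider the blocks with these endpoints, omitting the block that contains coordinate $2$. Write $N_r$ for the content of block $r$, and set

$$
\xi_r=\min\Big\{1,\frac{\Phi_1(N_r+e_y-e_{y'})}{\Phi_1(N_r)}\Big\},\qquad
\zeta_r=\min\Big\{1,\frac{\Phi_1(N_r-e_y+e_{y'})}{\Phi_1(N_r)}\Big\}.
$$

For $H$ as in Lemma 8, weighted exchangeability shows that

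$$
\frac{\mathbb E[H\,\mathbf 1\{X_1=x,\ N_r=N\}]}{\lambda_1(x)\Phi_1(N)}
$$

depends on $(x,N)$ only through $N+e_x$. Summing over $N$ gives (8) with $\phi=\mathbf 1_{\{y\}}/\lambda_1(y)$ and $\psi=\mathbf 1_{\{y'\}}/\lambda_1(y')$.

Call a block *good* if all its values lie on its path and its two end coordinates take their own endpoints. We bound the failure probability using $Q_i\le2\widehat Q_i$ from (7). Put $p=\min\{P(\{y\}),P(\{y'\})\}$.

An end coordinate takes another path point with probability at most $2q_sP(\text{path})/p$. Interiors are disjoint, so $P(\text{path})$ averages at most $P(\{y,y'\})+1$ over the $R_s$ blocks of a stage. Any coordinate leaves the path with probability at most $2\eta_s/(q_s^{L_s}p)$. The expected fraction of blocks that are not good is therefore $O(q_s)$, with a constant independent of $s$.

By Markov's inequality and Borel–Cantelli, at least half the blocks are good at every sufficiently late stage with these endpoints, almost surely. A good block has $\xi_r+\zeta_r\ge a_s$ by (12), and $R_sa_s\ge1$. Hence $\sum_r(\xi_r+\zeta_r)=\infty$.

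Lemma 8 shows that $X_2$ has the same conditional law given $X_1=y$ and given $X_1=y'$. The pair was arbitrary, so Result 7 gives $\lambda\in\Lambda_{\mathrm{dF}}$.

### A.4 The second sequence does not

Consider configurations $(x,(N_r)_r)$ in which all but finitely many blocks are flat and

$$
\sum_r(N_r-N_r^0)=e_0-e_x. \tag{14}
$$

Give such a configuration mass $\lambda_1(x)w$, where $w$ is the product over blocks of the ratios $\Phi_{h_s}(N_r)/\Phi_{h_s}(N_r^0)$. We claim that the total mass is finite.

For a block of stage $s$, let $\widetilde\omega$ equal $\omega/R_s$ on inner contents, $\omega$ on outer contents, and $1$ on the flat content. By (13),

$$
\Omega=\prod_r\sum_N\widetilde\omega_r(N)<\infty.
$$

Suppose a block is inner and $x$ is not one of its interior points. It deviates at some interior point $z$, and (14) forces another block to deviate at $z$. That other block carries a factor $\kappa(z)$, which cancels the divisor $R_s$ of the first. Different inner blocks use different points $z$.

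For $x\in\{0,1\}$ this gives $w\le\prod_r\widetilde\omega_r(N_r)$, so the sum of $w$ is at most $\Omega$. If $x$ is interior to a block of stage $s$, there are two cases.

- If that block is inner, only its divisor may remain uncancelled. By (13), the sum of $w$ over these configurations is at most $\Omega2^{-s}/L_s$.
- If it is not inner, (14) forces another block to deviate at $x$. This leaves an unused factor $\kappa(x)=R_s$, and the sum is at most $\Omega/R_s\le\Omega2^{-s}/L_s$.

Stage $s$ creates fewer than $R_sL_s$ points, each with $\lambda_1=1/R_s$. The total mass is thus at most $2\Omega+2\Omega\sum_s2^{-s}$. It is positive because the flat configuration with $x=0$ has mass one.

Draw a configuration in proportion to its mass and set $X_1=x$. Order each content independently, with probability proportional to the product of its $\lambda'$-weights. If $n$ is the last index of a block, the probability of $(x_1,\ldots,x_n)$ is $\prod_{i\le n}\lambda_i'(x_i)$ times a function of its count vector. The resulting law is therefore $\lambda'$-exchangeable.

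Under this law, almost surely, all late blocks are flat and (14) determines $X_1$ from the other coordinates. In a mixture representation, almost every $P\circ\lambda'$ would share both properties. Independence would make $X_1$ constant, so $P$ would be supported on one point. No block could then be flat. Hence $\lambda'\notin\Lambda_{\mathrm{dF}}$. ∎

## B Encoding well-orders by weights

We prove Proposition 13. On a countable discrete space, tightness and convergence of the defects are Borel conditions on $(\lambda,x)$. Result 7(ii) therefore shows that $\Lambda_{\mathrm{dF}}$ is coanalytic. The well-orders form a complete coanalytic subset of the linear orders on $\{1,2,\ldots\}$ (Kechris, 1995, Theorem 27.12). We reduce this set continuously to $\Lambda_{\mathrm{dF}}$.

Extend a linear order $\prec$ by placing $0$ above every other point. Fix a list $(s_i,t_i)_{i\ge2}$ of pairs with $s_i\ge1$, $t_i\ge0$ and $s_i\ne t_i$, in which every such pair occurs infinitely often. Put $\lambda_1=1$ and $\lambda_i(x)=\exp(16^ig_i(x))$ for $i\ge2$, where the first applicable case defines

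$$
g_i(x)=\begin{cases}
1,&x\prec s_i,\\
0,&x\in\{s_i,t_i\},\\
-1,&x=0,\\
-2,&\text{otherwise}.
\end{cases}
$$

The weights depend continuously on $\prec$.

Suppose $\prec$ is a well-order. Let $Q$ be ergodic and let $D$ be the support of $Q_1$. By (7), all coordinates lie in $D$ almost surely, so we may take $D$ as the sample space. If $D$ is a singleton, $X_1$ and $X_2$ are independent. Otherwise let $s\ne0$ be its least element and let $t\in D\setminus\{s\}$. The infinitely many weights with $(s_i,t_i)=(s,t)$ equal $1$ on $\{s,t\}$ and are at most $1$ on $D$. Thus $\{s,t\}$ is linked. By Proposition 9, the law of $X_2$ given $X_1=t$ equals its law given $X_1=s$. Result 7 yields $\lambda\in\Lambda_{\mathrm{dF}}$.

Suppose instead that there are positive integers $y_1\succ y_2\succ\cdots$. The finite measure

$$
P=\delta_0+\sum_k e^{-4\cdot16^k}\delta_{y_k}
$$

belongs to $\mathcal M(\lambda)$ because each weight is bounded. Under $P\circ\lambda_i$, the odds against $0$ are

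$$
O_i=\sum_k\exp(16^id_k-4\cdot16^k),\qquad d_k=g_i(y_k)-g_i(0)\le2.
$$

If $d_k\ge1$ for some $k<i$, then $O_i\ge\exp(\tfrac34\cdot16^i)$. Otherwise, note that $d_k=0$ forces $y_k=s_i$ and $t_i=0$, hence $d_{k+1}=1$. It follows that $d_k\le-1$ for $k\le i-2$ and $d_{i-1}\le0$. Splitting the sum at $k=i-1$ gives $O_i\le3\exp(-16^i/4)$.

In both cases, the smaller of $(P\circ\lambda_i)(\{0\})$ and its complementary probability is at most $3\exp(-16^i/4)$. Condition (2) fails, so $\lambda\notin\Lambda_{\mathrm{dF}}$. ∎
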